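# SCREENING OF TOP-DEGREE MODES IN LOW-RANK PRECONDITIONED PARTICLE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank preconditioned Wasserstein samplers move particles until finitely many Langevin eigenfunctions have the correct means. We ask whether every retained mode acts on the sampled distribution. For a Gaussian target and a truncation of degree at least three, the answer is no. A vanishing fraction of the particles runs toward infinity and absorbs the mismatch, and we identify what remains. For generic initial moments, the top-degree mismatch jumps at time zero to its orthogonal projection onto the cone of nonnegative forms; odd degrees above three require a sign condition on the next lower degree. For the cubic truncation we determine the large-particle limit uniformly in time, in every dimension. It is the affine flow of the quadratic truncation, although each sufficiently large particle system matches all third moments exactly at convergence. We also give a strongly log-concave target on which the rank-one sampler does not move in the limit.

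## 1 INTRODUCTION

Laplacian-adjusted Wasserstein gradient descent (LAWGD) uses the inverse Langevin operator to equalize the relaxation rates of a sampler (Chewi et al., 2020). Anonymous (2027) interprets it as a frozen Newton method with transport operator $\mathcal T=\nabla\mathcal L_0^{-1}$, and proposes to sample with the rank-$r$ singular truncation $\mathcal T_r$. The convergence theorem of that paper assumes a sufficiently regular population flow. Its Gaussian experiment retains five modes, all linear or quadratic.

Beyond the quadratic modes, the singular fields of $\mathcal T$ grow superlinearly, and their integral curves can reach infinity in finite time. The particle system still exists for all time, because it descends a nonnegative energy. This leads to two questions. First, what does the algorithm converge to as the number of particles grows? Second, do the added modes improve that limit?

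We find that the particles in the tails react first. They cancel the mismatch in the highest modes before the other particles have moved, and so switch those modes off. We call this *screening*. The part of the mismatch that survives is a projection onto nonnegative forms, and in odd degree this projection is zero. In particular, the cubic modes, which make up all but an $O(1/d)$ fraction of the cubic truncation in dimension $d$, generically have no effect on the limiting trajectories. The algorithm nevertheless reports zero error in each of them.

## 2 PRELIMINARIES

We first write the truncated operator in terms of polynomials, and then record the energy identity for the particles.

### 2.1 THE TRUNCATED TRANSPORT OPERATOR

Let $\pi=N(0,I_d)$ and $\mathcal L_0=-\nabla\cdot\nabla+x\cdot\nabla$. The eigenspace $\mathcal W_k$ with eigenvalue $k$ is spanned by the Hermite polynomials of degree $k$. Fix $n\ge3$ and let $\mathcal W=\mathcal W_1\oplus\dots\oplus\mathcal W_n$, of dimension $r$. We give it the inner product $\langle f,g\rangle=\int\nabla f\cdot\nabla g\,d\pi$ and the norm $\|\cdot\|$.

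Write $\mu(g)=\int g\,d\mu$. The *mismatch* $\mathsf F(\mu)\in\mathcal W$ of a finite measure is defined by
$$\langle\mathsf F(\mu),g\rangle=\mu(g),\qquad g\in\mathcal W.$$
Its components are $\mathsf F_k(\mu)\in\mathcal W_k$, and $\mathsf F_{<n}=\mathsf F-\mathsf F_n$. In an $L^2(\pi)$-orthonormal eigenbasis, $\mathsf F(\rho)=\sum_{j\le r}\lambda_j^{-1}\rho(\phi_j)\phi_j$. Hence $\nabla\mathsf F(\rho)=\mathcal T_r(\rho/\pi-1)$.

For $p\in\mathcal W_k$, let $p^\circ$ be its homogeneous part of degree $k$. The map $p\mapsto p^\circ$ is a bijection onto the forms of degree $k$, and $p-p^\circ$ has degree at most $k-2$. Set
$$\mathcal N=\{p\in\mathcal W_n:\ p^\circ\ge0\}.$$
This closed convex cone is $\{0\}$ when $n$ is odd.

### 2.2 THE PARTICLE FLOW

In continuous time, the sampler is
$$\dot X_t^i=-\nabla f_t(X_t^i),\qquad f_t=\mathsf F(\mu_t),\qquad \mu_t=\frac1M\sum_{i=1}^M\delta_{X_t^i}.\tag{1}$$
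We suppress the dependence on $M$. Put $p_t=\mathsf F_n(\mu_t)$, $E_t=\frac12\|f_t\|^2$, $D_t=\mu_t(|\nabla f_t|^2)$, and $|X|_M^2=M^{-1}\sum_i|X^i|^2$. Since $\langle\dot f_t,g\rangle=-\mu_t(\nabla g\cdot\nabla f_t)$, we have
$$\dot E_t=-D_t=-|\dot X_t|_M^2,\qquad |X_t-X_s|_M^2\le E_0|t-s|.\tag{2}$$
In particular, (1) has a global solution.

**Assumption A.** The law $\rho_0$ has a positive continuous density. As $M\to\infty$, the measures $\mu_0$ converge weakly to $\rho_0$ and have bounded moments of order $2n-2$.

The second condition holds almost surely for independent samples when $\rho_0$ has a finite moment of that order. It implies $f_0\to\mathsf F(\rho_0)$, so $f_t$ is bounded uniformly in $t$ and $M$.

## 3 THE LARGE-PARTICLE LIMIT

In this section we identify the initial jump of the mismatch (Section 3.1), determine when it stops the sampler (Section 3.2), and solve the cubic case for all times (Section 3.3). Proofs are in Appendix A.

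We call $b\in\mathcal W_n$ *generic* if it lies outside the Lebesgue-null cone of Lemma 5(a). This cone depends only on $d$ and $n$. When $d=1$, every $b\ne0$ is generic.

### 3.1 INSTANTANEOUS PROJECTION

**Theorem 1** (Screening). *Let Assumption A hold, and let $b=\mathsf F_n(\rho_0)$ be generic. If $n\ge5$ is odd, assume also that $\mathsf F_{n-1}(\rho_0)^\circ\ge0$. Define $f_+=\mathsf F_{<n}(\rho_0)+\operatorname{Proj}_{\mathcal N}b$. Then*
$$\lim_{\tau\downarrow0}\limsup_{M\to\infty}\Big(\big|E_\tau-\tfrac12\|f_+\|^2\big|+\frac1\tau\int_0^\tau\|f_t-f_+\|\,dt\Big)=0.$$

Thus a typical particle starts with velocity $-\nabla f_+$ in place of $-\mathcal T_r(\rho_0/\pi-1)$. The energy $\frac12\operatorname{dist}(b,\mathcal N)^2$ is dissipated at time zero, with no change in the limiting distribution.

**Remark 1** (No regular population flow). If $b\notin\mathcal N$, generic or not, then $\partial_t\rho_t=\nabla\cdot(\rho_t\nabla\mathsf F(\rho_t))$ has no weakly continuous solution from $\rho_0$ with continuous mismatch and finite kinetic action, on any interval $[0,T]$. This is proved in Appendix A.1. The regularity assumed in Theorem 3 of Anonymous (2027) is therefore a substantial restriction, even for Gaussian targets.

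### 3.2 WHEN THE SAMPLER DOES NOT MOVE

The most direct test of the top modes is an initial law whose lower moments are already correct.

**Theorem 2** (Freezing). *Let Assumption A hold. Suppose that $\rho_0$ and $\pi$ have the same moments through degree $n-1$, and that $b=\mathsf F_n(\rho_0)$ is generic. Then*
$$\lim_{M\to\infty}\sup_{t\ge0}|X_t-X_0|_M=0\quad\Longleftrightarrow\quad\operatorname{Proj}_{\mathcal N}b=0.$$
*In that case, for all large $M$, the limit $X_\infty$ exists and has exactly the moments of $\pi$ through degree $n$.*

The condition always holds for odd $n$. For even $n$ it holds on a cone with nonempty interior. For $d=1$ and $n=4$, it says that the excess kurtosis is negative.

### 3.3 THE CUBIC TRUNCATION

The population flow of the *quadratic* truncation is
$$\dot x=-a_t-\tfrac12(S_t-I)x,\tag{3}$$
where $a_t$ and $S_t$ are the mean and second-moment matrix of the current law. Its flow maps $\Phi_t$ are affine and depend only on the initial mean and covariance.

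**Theorem 3** (Cubic modes have no effect). *Let $n=3$, and fix $a_0\in\mathbb R^d$ and $\Sigma_0\succ0$. For almost every symmetric tensor $\kappa$ the following holds. If Assumption A is satisfied and $\rho_0$ has mean $a_0$, covariance $\Sigma_0$ and third central moment $\kappa$, then*
$$\lim_{M\to\infty}\ \sup_{t\ge0}\ \frac1M\sum_{i=1}^M|X_t^i-\Phi_t(X_0^i)|^2=0.$$
*Moreover, $p_t\to0$ for every $t>0$. For all large $M$, the limit $X_\infty$ exists and has exactly the moments of $\pi$ through degree three.*

The output therefore converges in $W_2$ to an affine image of $\rho_0$ with mean zero and identity covariance. This law keeps all the standardized skewness of $\rho_0$. Its divergence from $\pi$ is exactly $D_{\rm KL}(\rho_0\,\|\,N(a_0,\Sigma_0))$.

## 4 THE SCREENING MECHANISM

The proofs compare two constraints. Distant particles must be close to equilibrium (Section 4.1), and the resulting field must not expel the remaining tail (Section 4.2). The lemmas are proved in Appendix B.

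### 4.1 EQUILIBRIA OF THE OUTLIERS

**Lemma 4** (Splitting). *Let $X,Y$ be configurations with empirical measures $\mu_X,\mu_Y$, and let $\Delta=|X-Y|_M$. Let $\nu$ be the part of $\mu_X$ carried by the indices with $|X^i-Y^i|>1+|Y^i|$. Then*
$$\nu((1+|x|)^2)\le4\Delta^2,\qquad\|\mathsf F(\mu_X)-\mathsf F(\mu_Y)-\mathsf F(\nu)\|\le C\Delta,$$
*where $C$ depends only on $d$, $n$ and a bound for $\mu_Y(|x|^{2n-2})$.*

Define $\mathsf e_k(y)\in\mathcal W_k$ by $\langle\mathsf e_k(y),p\rangle=p^\circ(y)$. The multinomial theorem gives
$$\langle\mathsf e_k(x),\mathsf e_k(y)\rangle=\frac{(x\cdot y)^k}{k\cdot k!}.\tag{4}$$
For $c,p\in\mathcal W_n$, let
$$\Gamma(c,p)=\inf\Big\{\sum_j|y_j|\,|\nabla p^\circ(y_j)|:\ \sum_j\mathsf e_n(y_j)=c\Big\},$$
where the sums are finite. This measures how far outliers with top moments $c$ must be from equilibrium in the potential $p$. By homogeneity, every finitely supported positive measure $\nu$ satisfies
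$$\Gamma(\nu(\mathsf e_n),p)\le\nu(|x||\nabla p^\circ|).\tag{5}$$
Let $\Lambda$ be the set of limits of sequences $(c_j,p_j)$ with $\Gamma(c_j,p_j)\to0$, and put
$$\mathcal C(b)=\{p:(p-b,p)\in\Lambda\},\qquad Z=\{c:(c,p)\in\Lambda\text{ for some }\|p\|=1\}.$$
For odd $n$, $\Gamma$ is finite and $\Gamma(-c,p)=\Gamma(c,p)$.

**Lemma 5** (Geometry of equilibria).

*(a) For $b$ outside a null semialgebraic cone, distinct elements of $\mathcal C(b)$ have distinct norms.*

*(b) Let $n$ be odd. Then $Z$ is closed, semialgebraic and null. There is a closed semialgebraic $Z'\subset Z$, of codimension at least two in $\mathcal W_n$, such that $Z$ is a smooth hypersurface near each $z\in Z\setminus Z'$. At such a point, $(z,p)\in\Lambda$ implies that $p$ is normal to $Z$, and*
$$\operatorname{dist}(c,Z)\,\|p\|\le C_z\,\Gamma(c,p)\quad\text{for all }p\text{ and all }c\text{ near }z.$$

### 4.2 ESCAPE AND LOCAL CONVERGENCE

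We will control the field only on average in time. The next lemma shows that this is enough to exclude a potential whose leading form is somewhere negative.

**Lemma 6** (Escape). *Let $K\ge1$ and $p_*\in\mathcal W_n\setminus\mathcal N$. There is $\epsilon>0$ for which the following conditions cannot all hold.*

1. *The $x^j$ are random solutions of $\dot x=-\nabla f^j_t(x)$ on $[0,\tau]$, with deterministic $f^j_t\in\mathcal W$ and $\|f^j_t\|\le K$. The laws of $x^j_0$ converge weakly to a positive continuous density, and $\sup_j\mathbb E\int_0^\tau|\dot x^j|^2dt<\infty$.*
2. *The $f^j$ converge weak-$*$ in $L^\infty$ to a limit whose $\mathcal W_n$-component is $\sigma_tp_*+h_t$, with $\sigma_t\in\mathbb R$ and $J:=\int_0^\tau\sigma_t\,dt\in(0,\epsilon]$.*
3. *$\int_0^\tau|\sigma_t|\,dt\le KJ$, $\ \int_0^\tau\|h_t\|\,dt\le\epsilon J$, and $\tau\le\epsilon J^{(n-3)/(n-2)}$.*

We apply it to a particle with a uniformly random index, for which (2) gives the action bound. The last lemma handles large times.

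**Lemma 7** (Local convergence). *Let $\rho$ have a density and a finite second moment. There are $\delta,\gamma>0$ such that $\mu(|\nabla g|^2)\ge\gamma^2\|g\|^2$ for all $g\in\mathcal W$ whenever $W_2(\mu,\rho)\le2\delta$. If $W_2(\mu_T,\rho)\le\delta$ and $\|f_T\|<\gamma\delta$, then $X_t$ converges to a configuration with zero mismatch, and $\sup_{t\ge T}|X_t-X_T|_M\le\|f_T\|/\gamma$.*

## 5 RELATED WORK AND DISCUSSION

The results touch on spectral particle flows, moment problems, and the mean-field theory of gradient descent.

**Spectral and kernel particle flows.** Data-driven versions of LAWGD were developed by Li & Marzouk (2025), Xu et al. (2025) and Anonymous (2027). Equation (1) is also a maximum mean discrepancy flow for a polynomial kernel. The usual mean-field theory for such flows assumes Lipschitz kernel gradients (Arbel et al., 2019), and the regularized flow of Tian et al. (2026) also admits the quadratic kernel. Lin & Rigollet (2026) prove global convergence of the energy for spectrally nonnegative kernels on closed manifolds, where escape is impossible. Liu & Wang (2018) show that fixed points of Stein variational gradient descent with finitely many features match moments exactly. The closest dynamical result is that of Liu et al. (2023), who prove uniform-in-time particle approximation for bilinear kernels and Gaussian targets, with affine dynamics similar to (3). We show that the population equation fails at the next degree, and Theorem 3 identifies its replacement.

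**Moments lost at infinity.** The static counterpart of screening is known. Entropy minimizers under moment constraints can lose their highest moments (Junk, 1998), and Hauck et al. (2008) describe the loss through cones and complementary slackness. Chatterjee (2017) proves a related localization for constrained uniform measures. These works concern minimizers and equilibrium measures. Here a deterministic nonconvex flow, which has other equilibria, selects the projection and does so in zero time.

**Escape arguments and semialgebraic geometry.** Using the support of the initial law to exclude bad equilibria goes back to Chizat & Bach (2018); see also Petit et al. (2026). Their results concern long times and assume that the flow converges. Our problem arises at time zero, and Lemma 5 supplies the needed convergence of the field. Its proof adapts the idea behind the semialgebraic Sard theorem for asymptotic critical values (Kurdyka et al., 2000). Lemma 7 is the standard Polyak–Łojasiewicz length estimate.

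## 6 EXAMPLES

**Example 1. Spiked Ornstein–Uhlenbeck dynamics.** The Gaussian model of Anonymous (2027) has two signal coordinates and $d-2$ coordinates of variance one. Take the signal variance $\varsigma^2\in(2,3)$, as in its Appendix B.6. The first eigenvalues are $\varsigma^{-2},2\varsigma^{-2},1,3\varsigma^{-2}$, with multiplicities $2,3,d-2,4$. At rank $d+7$, the standardized signal coordinates decouple and solve (1) in the plane with $n=3$. If their initial law satisfies Theorem 3, their limiting trajectories are the same as at rank five.

**Example 2. Nearly Gaussian initialization.** Let $n$ be odd and $\rho_0=(1+\chi)\pi$, with $\chi$ smooth and supported in the unit ball. Polynomials are linearly independent on that ball. We can therefore take $\chi$ arbitrarily small with $\pi(\chi)=0$, $\mathsf F_{<n}(\rho_0)=0$, and $\mathsf F_n(\rho_0)$ nonzero and generic. By Theorem 2, the degree-$n$ sampler returns $\rho_0$ in the limit.

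Now retain the modes of degree $n+1$ as well. For small $\chi$, Lemma 7 applies at $T=0$ with $\rho=\pi$, so the output is exact through degree $n+1$. That degree is even, so $|x|^n$ is uniformly integrable. Every weak limit of the outputs then has the correct moments of degree $n$. The odd moments are thus corrected once the next even degree is included.

**Example 3. A frozen rank-one sampler.** On $\mathbb R$, consider the target $e^{-V}$ with
$$V(x)=\tfrac12x^2+2\log(1+x^2)+\text{const},\qquad \tfrac12\le V''\le5.$$
It comes from the solvable oscillator of Cariñena et al. (2008). The function $\phi=x+x^3/3$ satisfies $-\phi''+V'\phi'=3\phi$. It has one zero, so it is the first nonconstant eigenfunction.

The rank-one velocity is a multiple of $\phi'=1+x^2$. Hence $\arctan X_t^i=\arctan X_0^i-\theta_t$, with a common shift $\theta_t$. By (2), no angle leaves the range of $\arctan$. If $\mu_0$ converges weakly to any $\rho_0$ of full support, the initial angles approach both ends of that range. Therefore $\sup_t|\theta_t|\to0$, and $\mu_t\to\rho_0$ weakly, uniformly in time. Meanwhile $\phi'\ge1$ gives $D_t\ge cE_t$, so the reported mismatch decays exponentially at a rate independent of $M$.

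## 7 CONCLUDING REMARKS

The singular values of $\mathcal T$ rank its modes by their size in $L^2(\pi)$. Whether a mode acts on the sample also depends on its growth at infinity, relative to the other retained modes. With unbounded features, zero empirical mismatch does not certify that even the retained moments of the limiting law are correct.

Several questions remain. The theorems exclude a null set of initial moments, so Theorem 3 makes no claim for a prescribed tensor such as $\kappa=0$. We do not know whether the sign condition in Theorem 1 can be removed. For $n\ge4$, we determine the limit at all times only in the frozen case. The results give no rate in $M$, and they concern exact eigenfunctions in continuous time. Bounded kernel features cannot be screened in this way at a fixed dictionary size.

# APPENDIX

## A PROOFS OF MAIN RESULTS

We need one more lemma, also proved in Appendix B. It is the only place where the sign condition is used.

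**Lemma 8** (No defect below an odd top degree). *Let $n\ge5$ be odd, and let $q_*\in\mathcal W_{n-1}$ satisfy $q_*^\circ\ge0$. Consider a sequence of finitely supported positive measures $\nu$ and polynomials $p\in\mathcal W_n$, $q\in\mathcal W_{n-1}$. Suppose that $p$, $\nu(\mathsf e_n)$ and $\nu(|x|^{n-1})$ are bounded, and that*
$$\nu(1)\to0,\qquad q-\nu(\mathsf e_{n-1})\to q_*,\qquad\nu\big(|x||\nabla(p^\circ+q^\circ)|\big)\to0.$$
*Then $\nu(|x|^{n-1})\to0$.*

### A.1 PROOF OF THEOREM 1

**Step 1: times of small dissipation.** Call a sequence of pairs $(M,t)$ *quiet* if $M\to\infty$, $t\to0$ and $tD_t\to0$. We claim that along a quiet sequence, every limit point of $f_t$ lies in $\mathsf F_{<n}(\rho_0)+\mathcal C(b)$.

Apply Lemma 4 to $X_t$ and $X_0$, and put $m_k=\nu((1+|x|)^k)$. By (2), $\Delta^2\le E_0t$. Hence
$$m_2\to0,\qquad \nu(|x||\nabla f_t|)\le2\Delta\sqrt{D_t}\to0,\qquad f_t=\mathsf F(\rho_0)+\mathsf F(\nu)+o(1).$$
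Since $f_t$ is bounded, so is $m_k$ for every even $k\le n$. We deduce that $m_{n-1}\to0$:

- For $n=3$ this is already shown.
- For even $n$ it follows from Hölder's inequality.
- For odd $n\ge5$, Hölder's inequality gives $m_{n-2}\to0$. The terms of degree at most $n-2$ are then negligible in the display, and Lemma 8 applies with $p=p_t$, $q=\mathsf F_{n-1}(\mu_t)$ and $q_*=\mathsf F_{n-1}(\rho_0)$.

It follows that $\mathsf F_{<n}(\nu)\to0$, that $\nu(\mathsf e_n)=p_t-b+o(1)$, and that
$$\nu(|x||\nabla p_t^\circ|)\le\nu(|x||\nabla f_t|)+Cm_{n-1}\to0.$$
The claim follows from (5).

**Step 2: the energy selects one equilibrium.** Suppose that, along some sequence of values of $M$,
$$\lim_{\tau\downarrow0}\limsup_M|E_\tau-\bar E|=0\tag{6}$$
for a number $\bar E$. By (2),
$$\frac1\tau\int_{\tau^2}^\tau\big(tD_t+|E_t-\bar E|\big)\,dt\le2|E_{\tau^2}-\bar E|+2|E_\tau-\bar E|.\tag{7}$$
Thus there are quiet sequences with $E_t\to\bar E$. By Step 1 and Lemma 5(a), $f_t$ has the same limit $f_*=\mathsf F_{<n}(\rho_0)+p_*$ along all of them. Here $p_*\in\mathcal C(b)$ and $\bar E=\frac12\|f_*\|^2$.

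Equivalently, $\|f_t-f_*\|$ is small whenever $M^{-1}+t+tD_t+|E_t-\bar E|$ is small enough. Markov's inequality, (7) and the boundedness of $f_t$ now give
$$\lim_{\tau\downarrow0}\limsup_M\frac1\tau\int_0^\tau\|f_t-f_*\|\,dt=0.\tag{8}$$

**Step 3: identification.** Suppose $p_*\notin\mathcal N$. Fix a small $\tau$ and extract a weak-$*$ limit of $f_t$ on $[0,\tau]$. By (8), the conditions of Lemma 6 hold with $\sigma\equiv1$ and $J=\tau$. This is impossible, so $p_*\in\mathcal N$.

Every $(c,p)\in\Lambda$ satisfies $\langle c,g\rangle\ge0$ for $g\in\mathcal N$, because $c$ is a limit of sums of vectors $\mathsf e_n(y)$. It also satisfies $\langle c,p\rangle=0$, because Euler's identity gives $n|\langle c,p\rangle|\le\Gamma(c,p)$ for all $c,p$. With $c=p_*-b$, these conditions characterize $p_*=\operatorname{Proj}_{\mathcal N}b$. So (6) forces $f_*=f_+$ and $\bar E=\frac12\|f_+\|^2$.

**Step 4: the full sequence.** By Helly's theorem, every subsequence has a further subsequence on which the monotone functions $t\mapsto E_t$ converge pointwise. There (6) holds, with $\bar E$ the right limit at zero. Step 3 and monotonicity therefore give
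$$\limsup_{M\to\infty}E_\tau\le\tfrac12\|f_+\|^2\quad\text{for every }\tau>0.\tag{9}$$

For the lower bound, let $p_+=\operatorname{Proj}_{\mathcal N}b$. Each $p\in\mathcal C(b)$ satisfies $\langle p,p_+\rangle\ge\langle b,p_+\rangle=\|p_+\|^2$, so $\|p\|\ge\|p_+\|$. By (2), some $t\in[\tau,\sqrt\tau]$ has $tD_t\le2E_0/|\log\tau|$. Since $E_\tau\ge E_t$, Step 1 gives $\liminf E_\tau\ge\frac12\|f_+\|^2$ whenever $\tau\to0$ and $M\to\infty$. Thus (6), and with it (8), holds along the full sequence. ∎

*Proof of Remark 1.* By the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1), a weakly continuous solution with finite action is the law of a random integral curve with the same action. Apply Lemma 6 to the constant sequence given by this curve, with $p_*=b$, $\sigma\equiv1$ and $\tau$ small. ∎

### A.2 PROOF OF THEOREM 2

If $\operatorname{Proj}_{\mathcal N}b=0$, then (9) gives $f_\tau\to0$ for every $\tau>0$. For small $\tau$ and large $M$, Lemma 7 applies at time $\tau$ with $\rho=\rho_0$. It gives exact moments at $t=\infty$, and
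$$\sup_{t\ge0}|X_t-X_0|_M\le\sqrt{E_0\tau}+\|f_\tau\|/\gamma.$$
Let $M\to\infty$ and then $\tau\to0$.

Otherwise $f_+\ne0$, and $|\nabla f_+|\ge c>0$ on some ball. Velocities are uniformly bounded near this ball. By Theorem 1, for a small fixed $\tau$ and all large $M$, every particle starting in the ball moves by at least $c\tau/2$ in time $\tau$. These particles form a fraction bounded away from zero. ∎

### A.3 PROOF OF THEOREM 3

**Step 1: the reference flow.** Let $\bar\rho_t=(\Phi_t)_\#\rho_0$, with covariance $\Sigma_t$, and let $\bar l_t=\mathsf F_{<3}(\bar\rho_t)$. From (3),
$$\frac d{dt}\big(\operatorname{tr}S_t-\log\det\Sigma_t\big)=-2|a_t|^2-\|S_t-I\|_F^2.$$
So $a_t$, $\Sigma_t$ and $\Sigma_t^{-1}$ stay bounded. Consequently $\bar\rho_t(|\nabla\bar l_t|^2)\ge c\|\bar l_t\|^2$, and $\bar l_t$ decays exponentially. Thus $\Phi_t$ converges to an affine map $\Phi_\infty$, and $\bar\rho_\infty$ has mean zero and identity covariance.

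The curve $b_t=\mathsf F_3(\bar\rho_t)$ has the form $B_t\kappa+k_t$. Here $B_t$ is invertible, and both $B_t$ and $k_t$ are smooth and independent of $\kappa$. Consider the map $(t,z)\mapsto B_t^{-1}(z-k_t)$. The image of $[0,\infty)\times Z'$ is null. By Sard's theorem, so is the set of its critical values on $(0,\infty)\times(Z\setminus Z')$. Hence, for almost every $\kappa$, the point $b_0$ is generic and outside $Z$, and $b_t$ avoids $Z'$ and meets $Z$ only transversally. Fix such a $\kappa$.

**Step 2: comparison estimates.** Fix $T$. Below, $o(1)$ refers to $M\to\infty$, uniformly on $[0,T]$. Put
$$Y_t^i=\Phi_t(X_0^i),\qquad\Delta_t=|X_t-Y_t|_M,\qquad l_t=f_t-p_t,\qquad Q_t=\mu_t(|\nabla p_t|^2).$$
The second moments of $X_t$ and $Y_t$ are bounded, so $\|l_t-\bar l_t\|\le C\Delta_t+o(1)$. Comparing (1) with (3) and using Grönwall's inequality gives
$$\Delta_t\le C\Delta_{t'}+C\int_{t'}^t\sqrt Q+o(1),\qquad t'\le t\le T.\tag{10}$$
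Also
$$\frac d{dt}\tfrac12\|p_t\|^2=-Q_t+\langle p_t,v(f_t)\rangle,\tag{11}$$
where $\langle g,v(f_t)\rangle=-\mu_t(\nabla g\cdot\nabla l_t)$ for $g\in\mathcal W_3$. The integrand has degree at most three. Hence $v$ is a fixed polynomial map, and $v(f_t)$ is bounded.

By Theorem 1 there are $t_M\to0$ with $p_{t_M}\to0$. By (2), $\sup_{t\le t_M}\Delta_t\to0$. Equations (10) and (11) then show that
$$\int_0^t\|p\|\to0\quad\Longrightarrow\quad\sup_{[0,t]}\Delta+\sup_{[t_M,t]}\|p\|\to0\qquad(0<t\le T).\tag{12}$$

Take any subsequence on which $f_t$ and $\|p_t\|$ converge weak-$*$ on $[0,T]$, and call the second limit $P$. We show that $P=0$.

Otherwise there is a first time $t_0<T$ such that $I(s):=\int_{t_0}^{t_0+s}P>0$ for all small $s>0$. Put $t_0'=\max(t_0,t_M)$ and $u=t-t_0$. Unmarked integrals below run over $[t_0',t_0+s]$, and constants do not depend on $s$. Both $\Delta$ and $p$ tend to zero at $t_0'$. From (10) and (11),
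$$\|p_t\|\le Cu+o(1),\qquad\Delta_t\le C\int_{t_0'}^t\sqrt Q+o(1)\le Cu^{3/2}+o(1),\qquad\int Q\le CI(s)+o(1).\tag{13}$$

Apply Lemma 4 to $X_t$ and $Y_t$, and let $c_t=-\nu(\mathsf e_3)$. Then
$$c_t=b_t-p_t+O(\Delta_t)+o(1).\tag{14}$$
The field $\nabla p_t-\nabla p_t^\circ$ is constant in space. So (5) gives, for small $s$ and large $M$,
$$\Gamma(c_t,p_t)\le2\Delta_t\sqrt{Q_t}+C\Delta_t^2\|p_t\|\le C\Delta_t\sqrt{Q_t}.\tag{15}$$
The last step uses Lemma 7 at $\bar\rho_{t_0}$. By (13) and Cauchy–Schwarz,
$$\int\Gamma(c_t,p_t)\le Cs\int Q+o(1)\le CsI(s)+o(1).\tag{16}$$

**Step 3: the direction of the mismatch.** If $b_{t_0}\notin Z$, then $\|p\|\le C\Gamma(c,p)$ for $c$ near $b_{t_0}$. Now (16) gives $I(s)\le CsI(s)$, which is false for small $s$.

So $b_{t_0}\in Z\setminus Z'$. Let $\zeta$ be the unit normal there with $\beta:=\langle\zeta,\dot b_{t_0}\rangle>0$. Write $p_t=\sigma_t\zeta+h_t$ with $h_t\perp\zeta$. By Lemma 5(b) and compactness, for each $\epsilon>0$ and all $c$ close enough to $b_{t_0}$,
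$$\|p-\langle p,\zeta\rangle\zeta\|\le\epsilon\|p\|+C_\epsilon\Gamma(c,p).$$
Let $\epsilon_s$ denote quantities that tend to zero with $s$. With (16) we obtain
$$\limsup_M\int\|h_t\|\le\epsilon_sI(s).\tag{17}$$

**Step 4: the sign cannot oscillate too much.** Fix $u_0\in(0,s)$, and suppose that $u\ge u_0$ and $\sigma_t\le0$. By (13) and (14),
$$\|c_t-b_{t_0}\|\le Cu+o(1),\qquad\langle\zeta,c_t-b_{t_0}\rangle\ge\beta u-Cu^{3/2}-o(1).$$
Thus $\operatorname{dist}(c_t,Z)\ge\beta u/2$ for small $s$ and large $M$. Lemma 5(b) and (15) then bound the negative part of $\sigma_t$:
$$\sigma_t^-\le C\,\frac{\Delta_t\sqrt{Q_t}}u.$$
We insert (13) and use Hardy's inequality $\|u^{-1}\int_0^ug\|_{L^2}\le2\|g\|_{L^2}$. The times $u\le u_0$ contribute at most $Cu_0^2+o(1)$. Letting $M\to\infty$ and then $u_0\to0$ gives
$$\limsup_M\int\sigma_t^-\le C\limsup_M\int Q.$$

Let $J=\lim_M\int\sigma_t$. By (13), $v(f_t)=v(\bar l_{t_0})+O(s)+o(1)$. Integrating (11) and using (17) gives
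$$\limsup_M\int Q\le C|J|+\epsilon_sI(s).$$
Since $\|p_t\|\le\sigma_t+2\sigma_t^-+\|h_t\|$, it follows that $I(s)\le C|J|+\epsilon_sI(s)$. For small $s$ we conclude that
$$0<I(s)\le C|J|,\qquad|J|\le I(s)\le Cs^2.$$

These bounds and (17) pass to the weak-$*$ limits of $\sigma$ and $h$. Also $\mu_{t_0}\to\bar\rho_{t_0}$, which has a positive continuous density. For small $s$, all the conditions of Lemma 6 therefore hold on $[t_0,t_0+s]$, with $p_*=\operatorname{sign}(J)\zeta$ and a fixed $K$. This contradiction proves $P=0$.

**Step 5: large times.** The subsequence was arbitrary. By (12), $\sup_{[0,T]}\Delta\to0$ and $f_T\to\bar l_T$ for every $T>0$. For large $T$ and then large $M$, Lemma 7 applies with $\rho=\bar\rho_\infty$. It gives exact moments at $t=\infty$, and
$$\limsup_M\sup_{t\ge T}|X_t-X_T|_M\le\|\bar l_T\|/\gamma.$$
Since $\bar l_T\to0$ and $\Phi_T\to\Phi_\infty$, the convergence is uniform on $[0,\infty)$. ∎

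## B PROOFS OF THE LEMMAS

We use two published facts about semialgebraic sets.

*Choice and stratification* (Bochnak et al., 1998; van den Dries, 1998). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic set is a finite union of analytic semialgebraic manifolds, and has the same dimension as its closure. A semialgebraic map on an open set is analytic outside a subset of smaller dimension.

*Puiseux's theorem with parameters* (Pawłucki, 1984). Let $y(s,\epsilon)$ be a vector-valued semialgebraic map on $U\times(0,1)$, with $U\subset\mathbb R^k$ open and $k\ge0$. Near each $s$ outside a semialgebraic set of dimension less than $k$, and for small $\epsilon$, either $y\equiv0$ or $y=\epsilon^\alpha w(s,\epsilon^{1/m})$. Here $\alpha$ is rational, $m$ is a positive integer, $w$ is analytic, and $w(s,0)\ne0$. In particular, locally,
$$|\partial_sy|+\epsilon|\partial_\epsilon y|\le C|y|.\tag{18}$$
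If $y$ is bounded as $\epsilon\to0$, then $\epsilon\,\partial_\epsilon y\to0$, and $\partial_s$ commutes with the limit.

### B.1 PROOF OF LEMMA 4

On the selected indices, $1+|X^i|\le2|X^i-Y^i|$, which gives the first bound. Let $\|g\|=1$. On the other indices,
$$|g(X^i)-g(Y^i)|\le C(1+|Y^i|)^{n-1}|X^i-Y^i|.$$
On the selected indices, the same expression bounds $|g(Y^i)|$. Average and apply Cauchy–Schwarz. ∎

### B.2 PROOF OF LEMMA 5

By homogeneity and Carathéodory's theorem for cones, $\dim\mathcal W_n+1$ terms suffice in the definition of $\Gamma$. Hence $\Gamma$, $\Lambda$ and $Z$ are semialgebraic. The sets $\Lambda$ and $Z$ are closed cones.

Let $s\mapsto(c(s),p(s))\in\Lambda$ be semialgebraic on an open set. We claim that
$$\langle p,\partial_sc\rangle=0\quad\text{outside a set of smaller dimension.}\tag{19}$$
Choose semialgebraic $y_j(s,\epsilon)$ and $\tilde p(s,\epsilon)$ such that, with $\tilde c=\sum_j\mathsf e_n(y_j)$,
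$$\|\tilde c-c\|+\|\tilde p-p\|+\sum_j|y_j||\nabla\tilde p^\circ(y_j)|\le\epsilon.$$
By (18),
$$|\langle\tilde p,\partial_s\tilde c\rangle|=\Big|\sum_j\nabla\tilde p^\circ(y_j)\cdot\partial_sy_j\Big|\le C\epsilon.$$
Letting $\epsilon\to0$ proves (19).

(a) The exceptional set is a semialgebraic cone. Suppose that it has interior. Choose there distinct semialgebraic $p_1(b),p_2(b)\in\mathcal C(b)$ of equal norm. By (19) with $c=p_i(b)-b$, we have $p_i=\nabla_b\frac12\|p_i\|^2$ almost everywhere. Equal norms then force $p_1=p_2$, a contradiction.

(b) If $Z$ had interior, (19) would force a selection of unit vectors $p(c)$ to vanish. So $Z$ is null, and it is a smooth hypersurface outside a set of codimension two. Applying (19) to local parametrizations of $Z$ shows that the points admitting a nonnormal $p$ also have codimension at least two.

For $c\notin Z$, the number $\Gamma_*(c)=\inf_{\|p\|=1}\Gamma(c,p)$ is positive and finite. Choose semialgebraically a unit vector $p(c)$ and a decomposition $c=\sum_j\mathsf e_n(y_j(c))$ of cost at most $2\Gamma_*(c)$. Cover the hypersurface by finitely many semialgebraic graphs, and write $c=(s,\psi(s)\pm\epsilon)$. Near points outside a further set of codimension two, (18) gives
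$$|\partial_cy_j|\le C|y_j|/\epsilon\le C|y_j|/\operatorname{dist}(c,Z).$$
Differentiate the decomposition in the direction $p=p(c)$ and pair with $p$:
$$1=\sum_j\nabla p^\circ(y_j)\cdot\partial_cy_j[p]\le\frac{2C\,\Gamma_*(c)}{\operatorname{dist}(c,Z)}.$$
Take $Z'$ to be the closure of the discarded sets. ∎

### B.3 PROOF OF LEMMA 6

**Step 1: a model map.** Rescale $p_*$ so that $H(\xi)=-np_*^\circ(\xi/|\xi|)$ has maximum $1$. This changes only constants. Let $\Psi_s$ be the flow of $-\nabla p_*^\circ$, and put $z(\xi)=|\xi|^{2-n}/(n-2)$. Along this flow,
$$\dot z=-H,\qquad\dot H=|\xi|^{n-2}|\nabla_{\mathbb S}H|^2/n,$$
where $\nabla_{\mathbb S}$ is the gradient on the unit sphere. Define $G=2^{-1/(n-2)}\Psi_{1/2}$.

We have $-p_*^\circ\le|\xi|^n/n$, with equality on the rays where $H=1$. On those rays, therefore,
$$-\nabla^2p_*^\circ\preceq(n-1)|\xi|^{n-2}I=\frac{n-1}{(n-2)z}\,I.$$
Integrating from $z=1$ to $z=1/2$ gives $\|\nabla G\|_{\rm op}\le2$ on $\{H=1,\ z=1\}$. On these rays the backward flow exists for all times.

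Fix $L\in(2,2^{n/(n-2)})$ and $K'=2(K+2)$. Choose a small $\beta>0$, and $0<\delta<\beta/2$ such that $1-\delta$ is not a critical value of $H$ on the sphere. Put
$$U=\{H\ge1-\delta,\ |z-1|\le\beta\}.$$
For $\beta$ small enough, $\Psi_s$ is defined on $U$ for $-K'\le s\le1/2$, and the following hold.

- On $U$, we have $\|\nabla G\|_{\rm op}<L$, $H\circ G>1-\delta$, and $|2^{1/(n-2)}G(\xi)-\xi|>c>0$.
- On the face $z=1+\beta$ we have $z\circ G>1+\beta$. On the face $z=1-\beta$ we have $z\circ G<1-\beta$.

The second item holds because $z\circ G-1-2(z-1)\in[0,\delta]$. Both items persist under small $C^1$ perturbations of $G$.

**Step 2: a time with good averages at every scale.** Assume conditions 1–3, and let $\omega=|\sigma|+\|h\|/\epsilon+J/\tau$. Then $\int_0^\tau\omega\le K'J/2$. Let $t^*$ maximize $\int_0^t(\sigma-\omega/K')$ over $t\in[0,\tau]$, and put $\theta(t)=\int_t^{t^*}\sigma$. Maximality gives
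$$\int_t^{t^*}\omega\le K'\theta(t)\quad(t\le t^*),\qquad J/2\le\theta(0)\le KJ.\tag{20}$$
Let $\theta_k=2^{-k}\theta(0)$, and let $t_k$ be the first time with $\theta(t_k)=\theta_k$. Put $R_k=\theta_k^{-1/(n-2)}$, which is at least $1$ for small $\epsilon$. By (20), $t_{k+1}-t_k\le K'\theta_k\tau/J$.

On $[t_k,t_{k+1}]$, substitute $x=R_k\xi$ in the equation driven by the limit field. It becomes
$$\dot\xi=-\theta_k^{-1}\sigma_t\nabla p_*^\circ(\xi)+\mathcal R_t(\xi).$$
On any fixed ball, the remainder satisfies
$$\int_{t_k}^{t_{k+1}}\|\mathcal R_t\|_{C^1}\,dt\le\frac C{\theta_k}\int_{t_k}^{t^*}\|h\|+CR_k^{n-3}(t_{k+1}-t_k)\le C\epsilon+C\tau J^{-\frac{n-3}{n-2}}\le C\epsilon.$$
Without the remainder, the flow is $\Psi_{1-\theta(t)/\theta_k}$. By (20), its time parameter stays in $[-K',1/2]$, has total variation at most $K'$, and ends at $1/2$.

Let $G_k$ be the map $x_{t_k}/R_k\mapsto x_{t_{k+1}}/R_{k+1}$. By Grönwall's inequality it is defined on $U$, and $\|G_k-G\|_{C^1(U)}\le C\epsilon$ uniformly in $k$. For small $\epsilon$, every $G_k$ has the two properties of Step 1.

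**Step 3: too much mass travels too far.** If an arc in $U$ joins the two faces, its image under $G_k$ contains another such arc. By induction, each radial segment of $U$ contains a subsegment whose first $k$ iterates stay in $U$ and whose $k$-th iterate joins the faces. That subsegment has length at least $cL^{-k}$. So the compact set $U_k\subset U$ of points whose first $k$ iterates stay in $U$ has volume at least $cL^{-k}$.

Points starting in $R_0U_k$ move by at least $cR_k$ between $t_k$ and $t_{k+1}$. Weak-$*$ convergence of the coefficients implies uniform convergence of the flows near $R_0U_k$, up to time $t_{k+1}$. The limiting initial density is bounded below on $R_0U$. Hence
$$\liminf_j\mathbb E\int_0^\tau|\dot x^j|^2dt\ \ge\ c'\,\frac{L^{-k}R_k^2}{t_{k+1}-t_k}\ \ge\ c''\Big(\frac{2^{n/(n-2)}}L\Big)^k,$$
with $c''>0$ independent of $k$. Letting $k\to\infty$ contradicts condition 1. ∎

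### B.4 PROOF OF LEMMA 7

The map $(\mu,g)\mapsto\mu(|\nabla g|^2)$ is lower semicontinuous, and it is positive at $(\rho,g)$ for $g\ne0$. Compactness of the unit sphere of $\mathcal W$ gives $\delta$ and $\gamma$. While $W_2(\mu_t,\rho)\le2\delta$ and $f_t\ne0$,
$$-\frac d{dt}\|f_t\|=\frac{D_t}{\|f_t\|}\ge\gamma|\dot X_t|_M\ge\gamma^2\|f_t\|.$$
The length traveled after time $T$ is thus at most $\|f_T\|/\gamma<\delta$. So the condition holds for all $t\ge T$, and the conclusions follow. ∎

### B.5 PROOF OF LEMMA 8

Suppose that along a subsequence $\nu(|x|^{n-1})\to m>0$, and that $p$, $q$, $c=\nu(\mathsf e_n)$ and $\tilde c=\nu(\mathsf e_{n-1})$ converge. Let $g=p^\circ+q^\circ$. By Carathéodory's theorem we may take $\nu=\sum_jw_j\delta_{x_j}$ with a fixed number of atoms, preserving every integral in the statement.

By semialgebraic choice, we may replace the sequence by a semialgebraic curve $(w_j,x_j,p,q)(\epsilon)$ along which these quantities have the same limits as $\epsilon\to0$. Discard the weights that vanish identically near zero. Since $w_j\to0$, Puiseux's theorem gives
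$$\epsilon w_j'/w_j\to\alpha_j>0,\qquad\epsilon|x_j'|\le C|x_j|,\qquad\epsilon c'\to0,\qquad\epsilon\tilde c'\to0.$$
Using $\nu(|x||\nabla g|)\to0$, we obtain
$$o(1)=\epsilon\langle p,c'\rangle+\epsilon\langle q,\tilde c'\rangle=\sum_j\epsilon w_j'\,g(x_j)+o(1).$$
Euler's identity reads $ng=x\cdot\nabla g+q^\circ$, and each $w_jq^\circ(x_j)$ is bounded. Therefore
$$\sum_j\alpha_jw_jq^\circ(x_j)\to0.$$

On the other hand, $n-1$ is even and $q_*^\circ\ge0$. By (4), with $C_n=(n-1)\,(n-1)!$,
$$w_jq^\circ(x_j)\ge\frac1{C_n}\sum_lw_jw_l(x_j\cdot x_l)^{n-1}-o(1)\ge\frac{(w_j|x_j|^{n-1})^2}{C_n}-o(1).$$
Thus $w_j|x_j|^{n-1}\to0$ for every $j$, contradicting $m>0$. ∎
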